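# The exceptional family alternative for generic fields in Banach spaces with the point of continuity property

Claude

*Autonomous unpublished manuscript*

**Abstract:** Isac and Li proved that, in a uniformly convex and uniformly smooth Banach space, the complementarity problem for a field $J-T$ with $T$ completely continuous has a solution or an exceptional family of elements. We prove this alternative for a dense $G_\delta$ set of mappings $T$, on any closed convex cone whose unit sphere has the point of continuity property (PCP). This covers every equivalent norm on a space with the PCP, in particular on a reflexive or Radon–Nikodým space, and every Kadec norm on any Banach space. The proof rests on a generic well-posedness theorem for compact perturbations of monotone operators of dense type with bounded domain and fragmented graph. Conversely, every separable space that is not strongly regular has an equivalent norm for which a generic field violates the alternative.

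**Key words:** Exceptional family of elements (EFE), Complementarity, Monotone operator, Point of continuity property, Baire category

## INTRODUCTION

The method of exceptional families of elements (EFE) reduces the solvability of a complementarity problem to an a priori estimate (Isac *et al*., 1997). Isac and Li (2005) carried it to uniformly convex and uniformly smooth spaces, for fields $J-T$ where $J$ is the duality mapping and $T$ is completely continuous. A version for general normed spaces, under other hypotheses on the mapping, is due to Bianchi *et al*. (2006).

A completely continuous mapping need not be weakly continuous, so approximate solutions have to converge in norm. This is usually obtained from reflexivity together with condition $(S)_+$ (Browder, 1983). Without such hypotheses the alternative can fail, even for constant $T$. We ask in which spaces this failure is rare, and in which it is typical.

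For constant $T$ the question is one of linear optimization. A generic functional attains its supremum on each closed bounded convex set exactly when the space has the Radon–Nikodým property (RNP) (Bourgain, 1977; Stegall, 1978; Bourgin, 1983). For nonlinear $T$ we show that the strictly weaker PCP is enough:

1. In a space with the PCP, if $A$ is a monotone operator of dense type with bounded domain, then $T(x)\in A(x)$ is solvable and well posed for a generic $T$ (Theorem 2). To our knowledge this is new even for maximal monotone operators in reflexive spaces.
2. The alternative of Isac and Li holds for a generic $T$ whenever the unit sphere of the cone has the PCP (Theorem 3).
3. It fails for a generic $T$ under a suitable renorming of any separable space that is not strongly regular. On the positive cones of $c_0$, $C[0,1]$ and $L^1[0,1]$, a generic $T$ admits neither a nonzero solution nor an EFE (Theorems 5 and 6).

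The closest earlier tools are the parametric Bishop–Phelps theorems of De Bernardi and Veselý (2009) and De Bernardi (2013), and the parametric variational principle of Deville and Procházka (2009). The idea of keeping solutions away from weak\* compact sets that miss the space comes from Ghoussoub and Maurey (1986). Our main step is to remove noncompactness along a whole finite-dimensional family of problems at once.

## PRELIMINARY

Let $E$ be a real Banach space, $B_r$ its closed ball of radius $r$ about $0$, and $S_E$ its unit sphere. The duality mapping $J=\partial(\|\cdot\|^2/2)$ may be multivalued. The normal cone of a closed convex set $C$ at $x$ is denoted by $N_C(x)\subset E^*$.

A mapping $T:E\to E^*$ is *completely continuous* if it is continuous and sends bounded sets to relatively compact sets. These mappings form a Fréchet space $\mathcal T$ under uniform convergence on bounded sets. A property holds for a *generic* $T$ if it holds on a dense $G_\delta$ subset of $\mathcal T$.

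A bounded set has the *PCP* if each of its nonempty subsets has nonempty relatively weakly open subsets of arbitrarily small diameter. The space $E$ has the PCP if $B_1$ does. The RNP implies the PCP, and the predual of the James tree space has the PCP without the RNP (Edgar and Wheeler, 1984).

A norm is *Kadec* if the weak and norm topologies agree on $S_E$, in which case $S_E$ has the PCP. Locally uniformly convex norms are Kadec, and they approximate any given norm of a separable space (Deville *et al*., 1993).

The space $E$ is *strongly regular* if every nonempty closed bounded convex subset has convex combinations of slices of arbitrarily small diameter. This follows from the PCP (Ghoussoub *et al*., 1987).

We identify operators with their graphs. For $\lambda>0$ put
$$r_\lambda(x,y)=\frac\lambda2\|x\|^2+\frac1{2\lambda}\|y\|^2+\langle y,x\rangle\ \ge\ \frac{(\lambda\|x\|-\|y\|)^2}{2\lambda}.\tag{1}$$
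A nonempty, norm closed, monotone set $A\subset E\times E^*$ is *of dense type* if
$$\inf_{(u,a)\in A}r_\lambda(u-x,a-y)=0\quad\text{for all }(x,y)\in E\times E^*,\ \lambda>0.$$
In the terminology of Simons (2017), every positive multiple of $A$ is quasidense. We use two facts recorded there:

- On any Banach space, the subdifferential of a proper lower semicontinuous convex function is of dense type.
- On a reflexive space, every maximal monotone operator is of dense type.

**Definition 1** A set $A\subset E\times E^*$ is *fragmented* if, for each $\eta>0$, every nonempty subset of $A$ has a nonempty relatively open subset, for the weak $\times$ norm topology, whose projection to $E$ has diameter at most $\eta$.

Clearly $A$ is fragmented if its domain has the PCP.

## COMPLEMENTARITY PROBLEMS AND MONOTONE INCLUSIONS

Let $K\subset E$ be a closed convex cone with dual cone $K^*$, and let $f=J-T$ with $T\in\mathcal T$. We consider
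$$NCP(f,K):\begin{cases}\text{find }x\in K\text{ and }j\in J(x)\text{ such that}\\ j-T(x)\in K^*\text{ and }\langle j-T(x),x\rangle=0.\end{cases}$$
Equivalently, $T(x)\in J(x)+N_K(x)$. For a closed convex set $C$ and a single-valued $f$, the variational inequality $VI(f,C)$ is the inclusion $-f(x)\in N_C(x)$.

**Definition 2** (Isac and Li, 2005) A family $\{x_r\}_{r>0}\subset K$ is an *EFE* for $J-T$ if $\|x_r\|\to\infty$ as $r\to\infty$ and, for some numbers $\mu_r>1$,
$$T(x_r)\in J(\mu_rx_r)+N_K(\mu_rx_r)=\mu_rJ(x_r)+N_K(x_r).$$

We say that *the alternative holds* for $T$ if $NCP(J-T,K)$ has a solution or $J-T$ has an EFE.

Put $\sigma(y)=\sup\{\langle y,u\rangle:u\in K\cap B_1\}$. Elements of $N_K(x)$ vanish at $x$ and are nonpositive on $K$. Hence, for $\mu>0$,
$$a\in\mu J(x)+N_K(x)\ \Longrightarrow\ \sigma(a)=\mu\|x\|,\quad\langle a,x\rangle=\mu\|x\|^2.\tag{2}$$

For $m\in\mathbb N$, let $A_m$ be the subdifferential of the function equal to $\|x\|^2/2$ on $K\cap B_m$ and to $+\infty$ elsewhere. It is of dense type and has bounded domain. By the Moreau–Rockafellar sum rule, for $x\in K\cap B_m$,
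$$A_m(x)=\begin{cases}J(x)+N_K(x),&\|x\|<m,\\ \bigcup_{\mu\ge1}\big(\mu J(x)+N_K(x)\big),&\|x\|=m.\end{cases}\tag{3}$$

**Lemma 1** If $K\cap S_E$ has the PCP, then $A_m$ is fragmented.

**Proof** By Eqs.(2) and (3), $\|x\|=\min\{m,\sigma(a)\}$ on $A_m$. So $\|x\|$ is continuous on $A_m$ for the weak $\times$ norm topology.

Let $M\subset A_m$ be nonempty. If $M$ meets the open set $\{\|x\|<\eta/2\}$, we are done. Otherwise take a nonempty relatively open $M'\subset M$ on which $\|x\|$ varies by less than $\eta/2$. The mapping $(x,a)\mapsto x/\|x\|$ is continuous from $M'$ to $K\cap S_E$ with its weak topology. Its image has a nonempty relatively open subset of diameter less than $\eta/(2m)$, and the preimage of this subset has the required property. ∎

## APPROXIMATE SOLUTIONS IN ARBITRARY BANACH SPACES

In this section and the next, $A$ is of dense type and its domain lies in $B_R$, with $R>0$. Put
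$$\gamma(x,y)=\sup_{(u,a)\in A}\langle y-a,u-x\rangle.$$
Then $\gamma=0$ on $A$, and the Fitzpatrick function $\gamma(x,y)+\langle y,x\rangle$ is convex. For a convex combination of points $(u_i,a_i)\in A$ this gives
$$\gamma\Big(\sum_ip_i(u_i,a_i)\Big)\le\frac12\sum_{i,j}p_ip_j\langle a_i-a_j,u_i-u_j\rangle.\tag{4}$$

The next lemma is a parametric Brøndsted–Rockafellar theorem; for subdifferentials, compare (De Bernardi, 2013). We give $E\times E^*$ the maximum norm.

**Lemma 2** Let $Q$ be a compact metric space, $\varepsilon>0$, and $\zeta:Q\to E\times E^*$ a continuous mapping with $\gamma\circ\zeta\le\varepsilon^2$. Then there is a continuous mapping from $Q$ into $A$ at uniform distance at most $4\varepsilon$ from $\zeta$.

**Proof** By dense type and compactness, there are a finite partition of unity $(p_i)$ and points $\alpha_i\in A$ such that $r_1(\alpha_i-\zeta(q))<\varepsilon^2/4$ whenever $p_i(q)>0$. For such $i$ and $q$,
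$$\tfrac12\|\alpha_i-\zeta(q)\|^2\le r_1(\alpha_i-\zeta(q))+\gamma(\zeta(q))\le\tfrac54\varepsilon^2.$$
So $\zeta(q)$ is within $2\varepsilon$ both of $A$ and of $\zeta_1(q)=\sum p_i(q)\alpha_i$.

The function $\alpha\mapsto\gamma(\alpha)+r_1(\alpha-\zeta(q))$ is convex, because the bilinear terms cancel. It is therefore at most $\varepsilon^2/4$ at $\zeta_1(q)$. Since $r_1\ge0$, we get $\gamma\circ\zeta_1\le(\varepsilon/2)^2$.

Repeating this step gives a uniformly Cauchy sequence of continuous mappings. Its limit is within $4\varepsilon$ of $\zeta$ and takes values in the closed set $A$. ∎

In particular, $\gamma(x,y)\le0$ implies $(x,y)\in A$.

For $T\in\mathcal T$ and $\tau>0$, the set of approximate solutions is
$$Z(T,\tau)=\{x:\|a-T(x)\|<\tau\text{ for some }a\in A(x)\}.$$
Write $\|T\|_R=\sup_{B_R}\|T(x)\|$. Then
$$Z(T',\tau')\subset Z(T,\tau)\quad\text{if }\|T-T'\|_R+\tau'\le\tau.\tag{5}$$

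Let $\Psi\subset\mathcal T$ consist of the mappings $\psi(x)=y-Sx$, where $y\in E^*$ and $S:E\to E^*$ is a bounded linear operator of finite rank with $\langle Sx,x\rangle\ge0$ for all $x$. We metrize $\Psi$ by $\|\cdot\|_R$ and identify $E^*$ with the constant mappings in $\Psi$.

**Lemma 3** Let $Q$ be a compact metric space and $g:Q\to\Psi$ a continuous mapping such that all the sets $Z(g(q),\tau)$ are nonempty. For each $\varepsilon>0$ there is a continuous mapping $q\mapsto(x(q),a(q))\in A$ with $\|a(q)-g(q)(x(q))\|<\varepsilon$ on $Q$.

**Proof** Given $\tau>0$, choose a finite partition of unity $(p_i)$ and points $(u_i,a_i)\in A$ with $\|a_i-g(q)(u_i)\|<\tau$ whenever $p_i(q)>0$. Since $g(q)$ is affine, the same estimate holds for $\zeta(q)=\sum p_i(q)(u_i,a_i)$.

Since $-g(q)$ is monotone, $\langle a_i-a_j,u_i-u_j\rangle\le4R\tau$ whenever $p_i(q)p_j(q)>0$. By Eq.(4), $\gamma\circ\zeta\le2R\tau$. Lemma 2 moves $\zeta$ into $A$ by at most $4\sqrt{2R\tau}$. The mappings $g(q)$ have a common Lipschitz constant, so it suffices to take $\tau$ small. ∎

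**Theorem 1** If $A$ is of dense type and has bounded domain, then $Z(T,\tau)\ne\emptyset$ for all $T\in\mathcal T$ and $\tau>0$.

**Proof** Given $y\in E^*$ and $\lambda>0$, choose $(u,a)\in A$ with $r_\lambda(u,a-y)\le\lambda/2$. By Eq.(1), $\|a-y\|\le\lambda(R+1)$. This proves the theorem for constant mappings.

In general, let $Q$ be the closed convex hull of $T(B_R)$, which is compact. Lemma 3, applied to $g(q)=q$, gives a continuous family $(x(q),a(q))\in A$ with $\|a(q)-q\|<\tau$. By Schauder's theorem, $q=T(x(q))$ for some $q\in Q$. Then $x(q)\in Z(T,\tau)$. ∎

Consequently, Lemma 3 applies to every continuous $g:Q\to\Psi$.

## A NOTION OF AVOIDABLE SET

Let $\Omega$ be the closed ball of radius $R$ in $E^{**}$, with its compact weak\* topology. Each $\psi\in\Psi$ extends to a mapping on $\Omega$ that is continuous into the norm topology of $E^*$. The evaluation $(\psi,z)\mapsto\psi(z)$ is jointly continuous, and
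$$\langle\psi(z)-\psi(w),z-w\rangle\le0\quad\text{for all }z,w\in\Omega.\tag{6}$$

Fix $\delta>0$. Let $X$ be the set of pairs $(\psi,z)\in\Psi\times\Omega$ such that $z$ belongs to the weak\* closure of
$$\{x\in Z(\psi,\tau):\operatorname{dist}(x,F)>\delta\}$$
for every $\tau>0$ and every finite-dimensional subspace $F\subset E$. Thus $X$ records where approximate solutions lose compactness.

By Eq.(5), $X$ is closed. Since $\Omega$ is compact, the projection $\pi:\Psi\times\Omega\to\Psi$ is a closed mapping. The sets displayed above are directed downward, so compactness also gives
$$\psi\notin\pi(X)\ \Longrightarrow\ Z(\psi,\tau)\subset F+B_\delta\text{ for some }\tau\text{ and }F.\tag{7}$$

**Lemma 4** Let $(\psi,z)\in X$, $\psi'\in\Psi$ and $x\in Z(\psi',\tau)$. Then
$$\langle\psi(z)-\psi'(z),z-x\rangle\ \ge\ \langle\psi(z)-\psi'(x),z-x\rangle\ \ge\ -2R\tau.\tag{8}$$
Moreover, if $z\in E$, then $(z,\psi(z))\in A$.

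**Proof** There is a net in $A$ whose first coordinates tend weak\* to $z$ and whose second coordinates tend in norm to $\psi(z)$. By monotonicity, $\langle\psi(z)-a,z-u\rangle\ge0$ for all $(u,a)\in A$. This gives the second inequality, and it gives $\gamma(z,\psi(z))\le0$ when $z\in E$. The first inequality follows from Eq.(6). ∎

Fix also a compact subset $Q$ of an $n$-dimensional normed space.

**Definition 3** A closed set $W\subset X$ is *avoidable* if every continuous $g:Q\to\Psi$ is a uniform limit of continuous mappings into $\Psi\setminus\pi(W)$.

This is a form of the $Z$-set condition of infinite-dimensional topology, which Banakh (2000) used to study weakly topologized balls. Since $\pi(W)$ is closed, the mappings that miss it form an open set. Hence finite unions of avoidable sets are avoidable.

**Lemma 5** A closed set $W\subset X$ that contains no pair $(\psi,z)$ with $z\in E$ is avoidable.

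**Proof** Given $g$ and $\varepsilon$, take $(x(q),a(q))$ from Lemma 3 and put
$$g_1(q)=g(q)+a(q)-g(q)(x(q)).$$
Then $g_1$ is within $\varepsilon$ of $g$, and $g_1(q)(x(q))=a(q)$.

The compact set $\{(g_1(q),x(q)):q\in Q\}$ misses the closed set $W$. So there are $\theta\in(0,\varepsilon)$ and $f_1,\dots,f_k\in E^*$ such that, for every $q$, no $(\psi,z)\in W$ satisfies both
$$\|\psi-g_1(q)\|_R<\theta\quad\text{and}\quad\max_j|\langle f_j,z-x(q)\rangle|<\theta.$$
Define
$$g_2(q)(u)=g_1(q)(u)-\kappa\sum_j\langle f_j,u-x(q)\rangle f_j,$$
with $\kappa>0$ so small that $\|g_2(q)-g_1(q)\|_R<\theta$ on $Q$. Then $g_2(q)\in\Psi$, and $x(q)\in Z(g_2(q),\tau)$ for all $\tau>0$.

If $(g_2(q),z)\in X$, then Eq.(8), together with Eq.(6) for $g_1(q)$, gives
$$0\le\langle g_2(q)(z)-g_2(q)(x(q)),z-x(q)\rangle\le-\kappa\sum_j\langle f_j,z-x(q)\rangle^2.$$
All terms of the sum vanish, so $(g_2(q),z)\notin W$. ∎

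**Lemma 6** A closed set $W\subset X$ whose projection to $\Omega$ has norm diameter at most $\eta=\delta/(24(n+1))$ is avoidable.

**Proof** Let $g:Q\to\Psi$ be continuous and let $\rho>0$. Put
$$Q_1=\{q\in Q:\operatorname{dist}(g(q),\pi(W))\le\rho\}.$$
We may assume that $Q_1\neq\emptyset$. Its covering dimension is at most $n$. So there are a finite partition of unity $(p_i)$ on $Q_1$, with at most $n+1$ functions nonzero at each point, and pairs $(\psi_i,w_i)\in W$ such that
$$\|g(q)-\psi_i\|_R<2\rho\quad\text{whenever }p_i(q)>0.$$
The set $L\subset E^*$ of all values $(g(q)-\psi_i)(z)$, with $q\in Q$ and $z\in\Omega$, is compact. Fix $\tau>0$ with
$$(2R+1+\rho)\tau<\frac{\rho\delta}{8(n+1)}.\tag{9}$$

We choose $x_i\in Z(\psi_i,\tau)$ and $v_i\in E^*$ recursively. Let $G_i\subset E^{**}$ be spanned by all the $w_j$ and by the $x_j$ with $j<i$. The set
$$\{x\in B_R:\operatorname{dist}(x,G_i)<\delta/3\}$$
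is a finite union of sets of diameter at most $\delta$. It therefore lies in $F+B_\delta$ for some finite-dimensional $F\subset E$. Since $(\psi_i,w_i)\in X$, we can choose $x_i\in Z(\psi_i,\tau)$ outside this set, and so close to $w_i$ in the weak\* topology that
$$|\langle u,x_i-w_i\rangle|\le\tau\quad\text{for all }u\in L\cup\{v_j:j<i\}.$$
The space $G_i$ is weak\* closed and $\operatorname{dist}(x_i,G_i)\ge\delta/3$. Hence there is $v_i\in E^*$ annihilating $G_i$, with $\|v_i\|\le1$ and $\langle v_i,x_i\rangle\ge\delta/4$. At the end of the recursion,
$$\langle v_i,x_i-w_i\rangle\ge\delta/4,\qquad|\langle v_j,x_i-w_i\rangle|\le\tau\quad(j\ne i).$$

Put $h(q)=\rho\sum_jp_j(q)v_j$ on $Q_1$, and extend $h$ continuously to $Q$ with $\|h(q)\|\le\rho$. We claim that $g+h$ misses $\pi(W)$. This is clear outside $Q_1$.

Suppose that $q\in Q_1$ and $(g(q)+h(q),z)\in W$. Choose $i$ with $p_i(q)\ge1/(n+1)$ and put $u=(g(q)-\psi_i)(z)$. Then $u\in L$, $\|u\|\le2\rho$ and $\|z-w_i\|\le\eta$. By Eq.(8),
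$$\begin{aligned}-2R\tau&\le\langle u+h(q),z-x_i\rangle\\&=\langle u+h(q),z-w_i\rangle-\langle u,x_i-w_i\rangle-\langle h(q),x_i-w_i\rangle\\&\le3\rho\eta+\tau-\frac{\rho\delta}{4(n+1)}+\rho\tau.\end{aligned}$$
This contradicts Eq.(9). ∎

**Proposition 1** If $A$ is fragmented, then $X$ is avoidable.

**Proof** Let $O$ be the open subset of $X$ formed by the points that have an avoidable closed neighbourhood in $X$. We first prove:

(∗) If $W\subset X$ is closed and $W\cap(g(Q)\times\Omega)\subset O$, then $g$ is a uniform limit of mappings that miss $\pi(W)$.

Indeed, this intersection is compact, so it lies in the interior of an avoidable set $V$. The closed set $\pi(W\setminus\operatorname{int}V)$ is missed by $g$, and hence by all mappings near $g$. Among these we choose one that misses $\pi(V)$.

By (∗) it suffices to show that $P=X\setminus O$ is empty. Suppose not, and put $P_0=\{(\psi,z)\in P:z\in E\}$. We find an open set $U\subset X$ that meets $P$ and for which $P\cap\overline U$ is avoidable.

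If $P_0$ is not dense in $P$, then, since $X$ is a regular space, we can choose $U$ meeting $P$ with $\overline U\cap P_0=\emptyset$. Lemma 5 applies.

If $P_0$ is dense in $P$, consider the mapping $(\psi,z)\mapsto(z,\psi(z))$. By Lemma 4 it sends $P_0$ into $A$, and it is continuous for the weak $\times$ norm topology. Since $A$ is fragmented, there is an open set $U'$ meeting $P_0$ such that the projection of $P_0\cap U'$ to $\Omega$ has diameter at most $\eta$. By density and the weak\* lower semicontinuity of the norm, the same holds for $P\cap U'$. Choose $U$ meeting $P$ with $\overline U\subset U'$. Lemma 6 applies.

In either case, any $g$ can first be moved off $\pi(P\cap\overline U)$ and then, by (∗), off $\pi(\overline U)$. Thus $\overline U$ is avoidable and $U\subset O$, although $U$ meets $P$. ∎

**Definition 4** The inclusion $T(x)\in A(x)$ is *well posed* if it has a solution and every sequence $x_k\in Z(T,\tau_k)$ with $\tau_k\to0$ has a subsequence converging in norm to a solution.

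The solution set is then nonempty and compact. We can now prove the main theorem.

**Theorem 2** Let $A$ be a fragmented monotone operator of dense type with bounded domain. Then $T(x)\in A(x)$ is well posed for a generic $T\in\mathcal T$. In particular, this holds for every operator of dense type with bounded domain in a space with the PCP.

**Proof** Let $\mathcal U_\delta$ be the set of $T\in\mathcal T$ such that $Z(T,\tau)\subset F+B_\delta$ for some $\tau>0$ and some finite-dimensional $F$. It is open by Eq.(5). We show that it is dense.

Let $T_0\in\mathcal T$ and $\varepsilon>0$. A Schauder projection gives a finite-dimensional polytope $Q\subset E^*$ and a continuous mapping $T_1:B_R\to Q$ within $\varepsilon$ of $T_0$. By Proposition 1, there is a continuous $g:Q\to\Psi\setminus\pi(X)$ with $\|g(q)-q\|_R<\varepsilon$ on $Q$. By Eqs.(5) and (7) and the compactness of $Q$, there are $\tau$ and $F$ such that
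$$Z(g(q),\tau)\subset F+B_\delta\quad\text{for all }q\in Q.$$

Define
$$T(x)=g(T_1(x))(x),\qquad x\in B_R.$$
This mapping is continuous and within $2\varepsilon$ of $T_0$. Its range lies in the compact set $\{g(q)(z):q\in Q,\ z\in\Omega\}$. Extend $T-T_0$ to $E$ by composing it with the radial retraction onto $B_R$. We obtain $T\in\mathcal T$, uniformly within $2\varepsilon$ of $T_0$. Every $x\in Z(T,\tau)$ belongs to $Z(g(T_1(x)),\tau)$, so $T\in\mathcal U_\delta$.

By Baire's theorem, $\bigcap_k\mathcal U_{1/k}$ is a dense $G_\delta$ set. For $T$ in this set, every sequence as in Definition 4 is totally bounded. Its cluster points are solutions, because $A$ is closed and $T$ is continuous. Such sequences exist by Theorem 1. ∎

## APPLICATIONS TO COMPLEMENTARITY PROBLEMS AND VARIATIONAL INEQUALITIES

**Theorem 3** Let $K$ be a closed convex cone in a Banach space $E$, and suppose that $K\cap S_E$ has the PCP. Then, for a generic $T\in\mathcal T$, either $NCP(J-T,K)$ has a solution or $J-T$ has an EFE. The hypothesis holds for every cone if $E$ has the PCP or if its norm is Kadec.

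**Proof** By Lemma 1 and Theorem 2, for a generic $T$ each of the countably many inclusions $T(x)\in A_m(x)$ has a solution $u_m$. Suppose that $NCP(J-T,K)$ has no solution. Then Eq.(3) gives $\|u_m\|=m$ and $T(u_m)\in\mu_mJ(u_m)+N_K(u_m)$ with $\mu_m>1$. So $x_r=u_{\lceil r\rceil}$ is an EFE. ∎

**Corollary 1** Under the hypothesis of Theorem 3, a generic $T$ has the following property. If, for some $m\in\mathbb N$, we have $\langle T(x),x\rangle\le m^2$ for all $x\in K$ with $\|x\|=m$, then $NCP(J-T,K)$ has a solution in $B_m$.

**Proof** If $u_m$ is not a solution, Eq.(2) gives $\langle T(u_m),u_m\rangle=\mu_mm^2>m^2$. ∎

Other monotone operators may replace $J+N_K$, and condition $(S)_+$ is not required of them.

**Theorem 4** Let $M$ be a maximal monotone operator on a reflexive space, or the subdifferential of a proper lower semicontinuous convex function on a space with the PCP. For a generic $T\in\mathcal T$, at least one of the following holds:

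(i) the inclusion $T(x)\in M(x)$ has a solution;

(ii) for every large integer $m$ there are $x$ and $t>0$ with $\|x\|=m$ and $T(x)\in M(x)+tJ(x)$.

**Proof** For large $m$, the domain of $M$ meets the interior of $B_m$. Then $M+N_{B_m}$ is maximal monotone in the first case (Rockafellar, 1970) and is a subdifferential in the second. Apply Theorem 2 to each of these operators. The conclusion follows because $N_{B_m}(x)$ equals $\{0\}$ for $\|x\|<m$ and $\mathbb R_+J(x)$ for $\|x\|=m$. ∎

Taking $A=N_C$ in Theorem 2 gives a generic Hartman–Stampacchia theorem that needs neither weak compactness nor weak continuity.

**Corollary 2** If $C$ is a nonempty closed bounded convex set with the PCP, then $VI(f,C)$ has a nonempty compact solution set for a generic $f\in\mathcal T$.

**Remarks** (i) A separable space with the PCP and without the RNP contains a nondentable closed bounded convex set $C$. The support functionals of such a set are meagre in $E^*$ (Bourgin, 1983, Section 3.5). So $VI(f,C)$ is unsolvable for a generic constant $f$, although it is solvable for a generic completely continuous $f$.

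(ii) "Generic" cannot be replaced by "every". On the positive cone of $\ell^1$, the constant mapping $T=(1-1/k)_{k\ge1}$ admits neither a solution nor an EFE, by Eq.(2). On the unit ball of $\ell^2$, the Kakutani-type mapping $T(x)=(1-\|x\|)e_1+\sum_k2^{-k}x_ke_{k+1}$ never satisfies $T(x)\in N_{B_1}(x)$.

## CONES ON WHICH THE ALTERNATIVE FAILS GENERICALLY

The following condition adapts to cones the average roughness of Deville (1988).

**Definition 5** A closed convex cone $K\ne\{0\}$ is *rough* if there is $d>0$ with the following property. For all $y_1,\dots,y_N\in E^*$ with $\sigma(y_i)>0$ and all convex weights $\lambda_i$, there are arbitrarily small $v\ne0$ in $E^*$ such that
$$\sum_i\lambda_i\big[\sigma(y_i+v)+\sigma(y_i-v)-2\sigma(y_i)\big]\ge d\|v\|.$$

The positive cones of $c_0$, $C[0,1]$ and $L^1[0,1]$ are rough. In each case $\sigma(y)=\|y^+\|$, and for small $t>0$ we choose $v$ as follows:

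- In $c_0$, take $v=te_k$ with $k$ large.
- In $C[0,1]$, take $t$ times a Dirac measure at a point that is not an atom of any $y_i$.
- In $L^1[0,1]$, take $v$ with values $\pm t$, both assumed on a subset of positive measure of each set $\{y_i>\sigma(y_i)-t/2\}$.

The next lemma turns this gain on average into a simultaneous gain.

**Lemma 7** Let $K$ be rough, $x_0\in B_1$ and $\rho>0$. Let $Y\subset E^*$ be a compact set on which $\sigma>\rho$. Then there is $h\in E^*$ with $\|h\|\le\rho$ and
$$\sigma(y+h)\ge\sigma(y)+\langle h,x_0\rangle+d\rho/8\quad\text{for all }y\in Y.$$

**Proof** We may assume that $Y\ne\emptyset$. Take a $(d\rho/32)$-net $y_1,\dots,y_N$ in $Y$, and $\beta>0$ with $(\log N)/\beta\le d\rho/16$. Put
$$\Gamma_i(h)=\sigma(y_i+h)-\sigma(y_i)-\langle h,x_0\rangle,\qquad\Lambda(h)=-\frac1\beta\log\Big(\frac1N\sum_ie^{-\beta\Gamma_i(h)}\Big).$$
Then $\Lambda(0)=0$ and $\Lambda\le\min_i\Gamma_i+d\rho/16$. Ekeland's variational principle gives a point $h$ of the closed ball of radius $\rho$ in $E^*$ such that
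$$\Lambda(h)\ge\frac d4\|h\|,\qquad\Lambda(h')\le\Lambda(h)+\frac d4\|h'-h\|\quad\text{whenever }\|h'\|\le\rho.$$

Suppose that $\|h\|<\rho$, and take convex weights $\lambda_i$ proportional to $e^{-\beta\Gamma_i(h)}$. The $\Gamma_i$ are Lipschitz, so Taylor's formula gives
$$\Lambda(h\pm v)-\Lambda(h)=\sum_i\lambda_i\big[\Gamma_i(h\pm v)-\Gamma_i(h)\big]+O(\|v\|^2).$$
Add these two equalities and use roughness at the points $y_i+h$. We get $(d/2)\|v\|\ge d\|v\|-O(\|v\|^2)$ for arbitrarily small $v\ne0$, which is impossible.

Hence $\|h\|=\rho$ and $\min_i\Gamma_i(h)\ge3d\rho/16$. Passing from the net to $Y$ costs at most $d\rho/16$. ∎

**Theorem 5** Let $K$ be a separable rough cone. For a generic $T\in\mathcal T$, the problem $NCP(J-T,K)$ has no nonzero solution and $J-T$ has no EFE. Thus the alternative fails on a dense $G_\delta$ subset of the nonempty open set $\{T:\sigma(T(0))>0\}$.

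**Proof** Write $\hat x=x/\|x\|$. For $k\in\mathbb N$ and $x_0$ in a countable dense subset of $K\cap S_E$, put
$$\Delta(T)=\inf_x\ \max\big\{1/k-\sigma(T(x)),\ \sigma(T(x))-\langle T(x),\hat x\rangle\big\},$$
where $x$ ranges over the points of $K$ with $0<\|x\|\le k$ and $\|\hat x-x_0\|\le d/16$. The function $\Delta$ is continuous on $\mathcal T$. We show that the open set $\{\Delta>0\}$ is dense.

Given $T$ and $0<\rho<1/(4k)$, let $Y$ be the part of $\overline{T(B_k)}$ on which $\sigma\ge1/(2k)$, and take $h$ from Lemma 7. Let $x$ be as above and put $y=T(x)$. If $y\notin Y$, then $\sigma(y+h)<3/(4k)$. If $y\in Y$, then
$$\sigma(y+h)-\langle y+h,\hat x\rangle\ge d\rho/8+\langle h,x_0-\hat x\rangle\ge d\rho/16.$$
So $\Delta(T+h)>0$.

A generic $T$ therefore satisfies $\Delta(T)>0$ for all $k$ and $x_0$. Suppose that such a $T$ satisfies $T(x)\in\mu J(x)+N_K(x)$ with $x\ne0$ and $\mu\ge1$. By Eq.(2), $\sigma(T(x))=\langle T(x),\hat x\rangle>0$. Taking $x_0$ near $\hat x$ and $k$ large gives $\Delta(T)\le0$, a contradiction. Finally, $0$ is a solution exactly when $\sigma(T(0))=0$. ∎

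Say that $E$ has *property* (G) if, for each equivalent norm and each closed convex cone, the alternative holds for a generic $T$.

**Theorem 6** Every Banach space with the PCP has property (G). If $E$ is separable and not strongly regular, then it has an equivalent norm for which the alternative on $K=E$ fails for a generic $T$.

**Proof** The first assertion is contained in Theorem 3. For the second, take a nonempty closed bounded convex set $C$ and $c>0$ such that all convex combinations of slices of $C$ have diameter greater than $c$. Let $s$ be the support function of $C$. Then
$$\|y\|'=\|y\|+s(y)+s(-y)$$
is an equivalent weak\* lower semicontinuous norm on $E^*$, so it is dual to an equivalent norm on $E$.

Let $y_i\in E^*$, convex weights $\lambda_i$ and $t>0$ be given. There are points $u_i,u_i'$ in the slices $\{u\in C:\langle y_i,u\rangle>s(y_i)-ct/4\}$, and $v\in E^*$ with $\|v\|=t$, such that $\langle v,\sum\lambda_i(u_i-u_i')\rangle>ct$. Hence
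$$\sum_i\lambda_i\big[s(y_i+v)+s(y_i-v)-2s(y_i)\big]\ge ct/2.$$
The other two summands of $\|\cdot\|'$ are convex, so their second differences are nonnegative. Thus $K=E$ is rough for the new norm. Theorem 5 applies, and the open set $\{T:T(0)\ne0\}$ is dense. ∎

**Corollary 3** A Banach space with an unconditional basis has property (G) if and only if it contains no isomorphic copy of $c_0$.

**Proof** If there is no such copy, the basis is boundedly complete by James's theorem. The space is then isomorphic to a separable dual, so it has the RNP and hence the PCP. If there is a copy, the space is not strongly regular, because every convex combination of slices of the unit ball of $c_0$ has diameter $2$. ∎

## COMMENTS

For separable spaces we have proved that
$$\text{PCP}\ \Longrightarrow\ \text{(G)}\ \Longrightarrow\ \text{strong regularity}.$$
In particular, property (G) is strictly weaker than the RNP, which governs constant fields. We have not determined whether either implication can be reversed, nor whether the convex point of continuity property implies (G).

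In a separable space that is not strongly regular, the answer depends on the norm. A Kadec norm makes the alternative generically true on each cone, while the norm of Theorem 6 makes it generically false on the whole space.

Our positive results concern generic fields. For an individual field, Theorem 1 supplies only approximate solutions, and Remark (ii) shows that exact ones may be absent.
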